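# Preventing Accuracy Collapse in Loss-Agnostic Certified Unlearning Has an Exponential Price

Claude

*Autonomous unpublished manuscript*

## Abstract

Noisy fine-tuning certifies unlearning without assumptions on the loss, but accuracy collapses while the noise is injected. Dolgova and Stich proposed spreading the noise over $k$ subspaces, which suggests that $k$ times more steps can buy $k$ times less distortion. We determine the actual trade-off for all oracle algorithms whose certificate rests only on proximity to the retrained model. Under a Rényi certificate, beating plain output perturbation by any constant factor takes a number of queries exponential in the effective dimension. Under an $(\varepsilon,\delta)$ certificate in high dimension, reducing the collapse by a factor $k$ takes at least $(1/\delta)^{k/8-8/k-o(1)}$ queries. These bounds hold at every loss, up to a translation of the parameters. We also give an algorithm, certified for all losses, that achieves this reduction in a recoverable basin with $(1/\delta)^{k/8+o(1)}$ fine-tuning runs.

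## 1 Introduction

Certified unlearning asks for a model that is statistically indistinguishable from one computed without the deleted data. Most certificates assume convexity or a particular training procedure. Noisy fine-tuning (NFT) [14] assumes neither, which makes it attractive for neural networks. Its weakness is that the noise can destroy the model, sometimes beyond repair.

Dolgova and Stich [6] attack this problem in two ways. They calibrate the noise to a bound $\Delta$ on the distance between the trained and retrained models, and they inject it into one subspace at a time. They also prove a noise lower bound, but stress that it constrains only one analysis of one algorithm. This leaves the main question open: *can any schedule, choice of subspaces or new algorithm obtain such a certificate without the collapse, and at what cost?*

The natural benchmark is output perturbation, which adds Gaussian noise once and never looks at the loss. Our contributions are as follows.

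- **Lower bounds for all algorithms.** With a Rényi certificate of the kind that NFT and Block-wise NFT carry, output perturbation has the smallest possible collapse up to a factor $1+o(1)$, unless exponentially many queries are made (Theorem 3.1). Theorem 3.2 gives an explicit bound for $(\varepsilon,\delta)$ certificates. The algorithm may be adaptive and may use the forget set.
- **Method.** We introduce Verified NFT, which tests the basin of a candidate model before releasing it. It is certified for every loss at every noise level (Theorem 4.1).
- **A nearly exact price.** The optimal exponent of $1/\delta$ for a $k$-fold reduction lies between $k/8-8/k$ and $k/8$ (Theorem 4.3).
- **Collapse without recovery.** On a single smooth basin surrounded by a plateau, the same price must be paid just to finish inside the basin, wherever the queries are made (Corollary 4.4).

Appendix A discusses related work, and Appendix B contains the proofs.

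## 2 Preliminaries and Problem Statement

**Setup.** A loss is a $C^1$ function on $\mathbb R^d$. An unlearning algorithm $\mathcal U$ receives a trained model $x$ and has oracle access to the retained loss $f$ and the forget loss $g$. A query returns their values and gradients at one point. The algorithm may be randomized and adaptive, and it halts almost surely. We write $\mathcal U(x;f,g)$ for its output, and also for the law of that output.

We write $P\approx_{\varepsilon,\delta}Q$ if $P(O)\le e^\varepsilon Q(O)+\delta$ and $Q(O)\le e^\varepsilon P(O)+\delta$ for all measurable $O$. Throughout, $\varepsilon>0$, $\delta\in(0,1)$ and $\ell=\log(1/\delta)$. The symbol $\xi$ denotes a standard Gaussian vector, and $\Phi$ is the standard normal distribution function.

**Definition 2.1 (Loss-agnostic certificate).** $\mathcal U$ is *$(\varepsilon,\delta)$-certified* at proximity $\Delta$ if, for every loss $f$ and every $c\in\mathbb R^d$, there is a law $Q_c$, which may depend on $f$, such that
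$$\mathcal U(x;f,g)\approx_{\varepsilon,\delta}Q_c\qquad\text{for all } g \text{ and all } x \text{ with } \|x-c\|\le\Delta .$$
It is *$\sigma_R$-Rényi-certified* if instead the Rényi divergences of order $q$ between these two laws, in both directions, are at most $q\Delta^2/(2\sigma_R^2)$ for all $q>1$.

This is the definition of [6, 14], required of every training algorithm with discrepancy at most $\Delta$. The point $c$ is the retrained model, and $Q_c$ is the output law of an arbitrary certifying algorithm.

Output perturbation $x+\sigma_R\xi$ is $\sigma_R$-Rényi-certified. For fixed $\varepsilon$ and $\delta\to0$, it is $(\varepsilon,\delta)$-certified with variance $(1+o(1))\sigma_G^2$, where
$$\sigma_G^2=2\Delta^2\ell/\varepsilon^2 .$$

**Measuring collapse.** Fix a nonzero matrix $H\succeq0$ and put $\|z\|_H^2=z^\top Hz$. Define its effective rank and the ellipsoid of *level* $\sigma$ by
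$$r=\operatorname{tr}H/\|H\|,\qquad E_\sigma=\{z:\|z\|_H^2\le\sigma^2\operatorname{tr}H\}.$$
For large $r$, the noise $\sigma\xi$ lies close to the boundary of $E_\sigma$. If $H$ is the Hessian of a quadratic loss, then $E_\sigma$ consists of the displacements from the minimizer with excess loss at most $\frac12\sigma^2\operatorname{tr}H$. If $H=I$, then $r=d$ and $E_\sigma$ is the ball of radius $\sigma\sqrt d$.

Place the trained model at the origin, and write $f_a=f(\cdot-a)$.

**Definition 2.2 (Gentle unlearning).** $\mathcal U$ is *$(\sigma,T)$-gentle* at $(f,g)$ if, for every $a\in\mathbb R^d$, the following holds with probability at least $2/3$: the run $\mathcal U(a;f_a,g_a)$ makes at most $T$ queries, and all its queries and its output lie in $a+E_\sigma$.

Thus $\sigma^2$ measures the worst model visited, as the "minimum accuracy during unlearning" of [6] does. Some condition like the one on translates is necessary, since an algorithm with the answer hard-wired is both certified and harmless. For translation-equivariant algorithms only $a=0$ matters.

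## 3 Lower Bounds and Algorithm Motivation

### 3.1 Necessity of accuracy collapse

The first two results hold for arbitrary $f$, $g$ and $H$.

**Theorem 3.1 (Rényi certificates).** There are absolute constants $c_0,C_0>0$ with the following property. Let $\alpha\in(0,1)$ and $r\ge C_0(\alpha^{-4}+\alpha^{-2}\Delta^2/\sigma_R^2)$. If $\mathcal U$ is $\sigma_R$-Rényi-certified and $((1-\alpha)\sigma_R,T)$-gentle at $(f,g)$, then
$$T\ge\exp(c_0\alpha^4r).$$

**Interpretation.** Output perturbation is $((1+\alpha)\sigma_R,0)$-gentle in the same regime, so the threshold is sharp. The Rényi bounds of NFT and Block-wise NFT are proportional to $q$. The theorem therefore covers them for every choice of blocks, including blocks aligned with flat directions of the loss.

A single $(\varepsilon,\delta)$ guarantee is weaker and leaves some room.

**Theorem 3.2 ($(\varepsilon,\delta)$ certificates).** Let $K\ge1$ be an integer with $\delta\,\frac{e^{K\varepsilon}-1}{e^\varepsilon-1}\le\frac16$, and put $M=\lfloor6e^{K\varepsilon}\rfloor+1$. Let $\eta\in(0,\frac15]$ and $r\ge18\eta^{-2}\log(4M+4)$. If $\mathcal U$ is $(\varepsilon,\delta)$-certified and $(\sigma,T)$-gentle at $(f,g)$, then
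$$T+1>\frac1{20M}\exp\Big(\frac{(1-5\eta)K^2\Delta^2}{4\sigma^2}\Big).$$

The obstruction does not come from irregular losses or artificial training algorithms. Call $f$ *$L$-regular* if $\nabla f$ is $L$-Lipschitz and $\|\nabla f(z)\|_H\le L\|z\|_H$ for all $z$. Examples are $\frac12\|z\|_H^2$ with $L=\|H\|$ and, when $H=I$, any $L$-smooth loss with $\nabla f(0)=0$.

**Proposition 3.3.**

1. If $f$ is $L$-regular, Theorems 3.1 and 3.2 need the certificate only for $220L/\eta^2$-smooth retained losses. In Theorem 3.1, $\eta=\alpha/10$.
2. Suppose that $0$ is the unique minimizer of both $f$ and $g$. Then Theorem 3.2 holds with $K=1$ and $\Delta/\sqrt2$ in place of $\Delta$, even if $\mathcal U$ is certified only for training by exact minimization.

In part 2, each retained loss has one reference law. Closeness to it is required only when $x$ is the unique minimizer of the full loss, a fixed positive combination of the two losses, and every minimizer of the retained loss is within $\Delta$ of $x$.

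**Remark.** A promise of convexity changes the answer. For 1-smooth convex losses, $k$ unit gradient steps with noise variance $\sigma_R^2/k$ give the same Rényi bound [9]. On $\frac12\|z\|^2$ they stay at level about $\sigma_R/\sqrt k$. So a linear price is achievable under convexity, and the exponential price is the cost of assuming nothing.

### 3.2 Hiding copies of the loss

**Intuition.** A query at Euclidean distance $\sigma\sqrt d$ moves only about $\sigma$ along a random direction. We can therefore splice many translates of $f$ into one loss, with centers much closer together than $\sigma\sqrt d$, and a gentle algorithm started in one copy will not see the others. Its output then reveals where it started. The certificate forbids this, because it must also hold for the spliced loss.

The chance that a query sees another copy is a decoding error probability for the Gaussian channel. For distinct codewords $p_1,\dots,p_M\in\mathbb R^m$ with $M\ge2$, put
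$$\operatorname{err}(s)=\max_i\Pr\big[\exists j\ne i:\ s\langle\xi,p_j-p_i\rangle\ge\tfrac12\|p_j-p_i\|^2\big].$$
This quantity is nondecreasing in $s$.

**Lemma 3.4 (Hiding lemma).** Let $\mathcal P\subset\mathbb R^m$ be a set of $n$ points that contains the codewords, and let $\eta\in(0,\frac15]$. Suppose that $\mathcal U$ is $(\sigma,T)$-gentle at $(f,g)$, and that
$$r\ge18\eta^{-2}\log(4n),\qquad 20(T+1)\operatorname{err}(\sigma')\le1,\qquad\text{where }\sigma'=\sigma/(1-\eta)^2 .$$
Then there are a map $\iota:\mathcal P\to\mathbb R^d$ that expands distances by at most $\sqrt{1+\eta}$, a loss $\tilde f$, and disjoint open sets $V_1,\dots,V_M$ such that, with $\theta_i=\iota(p_i)$,
$$\frac1M\sum_{i=1}^M\Pr\big[\mathcal U(\theta_i;\tilde f,g_{\theta_i})\in V_i\big]\ge\frac13 .\tag{1}$$
Moreover:

- (a) If the codewords are equidistant and $f$ is $L$-regular, $\tilde f$ can be taken $220L/\eta^2$-smooth.
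- (b) If $0$ is the unique minimizer of $f$, the minimizers of $\tilde f$ are exactly $\theta_1,\dots,\theta_M$.
- (c) Suppose that $H=I$, that $f$ is constant on $\{\|z\|\ge R\}$, and that $\sigma\sqrt d\ge R+2\max_{i,j}\|p_i-p_j\|$. Then the restriction on query locations in Definition 2.2 may be dropped.

**Implication.** To use less noise, an algorithm must sample enough points to rule out competing basins nearby. The next section shows that this also suffices.

## 4 Algorithm

### 4.1 Verified noisy fine-tuning

Let $F:\mathbb R^d\to\Theta$ be any measurable map computed from the retained loss, where $\Theta\subset\mathbb R^d$ is countable. Typically $F$ fine-tunes and then rounds to a fine grid. To *probe* a point $y$ is to compute $F(y+s\xi)$ with fresh noise.

Given a noise level $s>0$ and an integer $J\ge1$, set
$$D=\Delta\Big(8+\frac{\ell+5\log(2J)}\varepsilon\Big),\qquad h=\frac Ds\sqrt{\frac{1+1/J}2},\qquad\beta=\Phi(-h-1),\qquad\zeta=\frac{\delta}{2(1+e^\varepsilon)},$$
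$$N=\Big\lceil\frac1\beta\log\frac{3J}\zeta\Big\rceil,\qquad N_0=\Big\lceil5\log\frac{3N}\zeta\Big\rceil,\qquad W(t)=\frac1{1+J^{-1}e^{\varepsilon(t/\Delta-2)}} .$$

> **Algorithm 1: Verified NFT.** Input: a trained model $x$.
>
> 1. **Propose.** Probe $x$ a total of $N$ times. Let $\mathcal L$ be the set of results within distance $D$ of $x$.
> 2. **Prune.** While $\mathcal L$ contains distinct $\theta,\theta'$ with $\|\theta-\theta'\|\le2sh$, probe their midpoint $N_0$ times. If more than half of the results equal $\theta$, delete $\theta'$. Otherwise delete $\theta$.
> 3. **Verify.** Probe each remaining $\theta$ a total of $N$ times. Delete it unless every result equals $\theta$.
> 4. **Release.** Choose one output, giving each $\theta\in\mathcal L$ probability $W(\|\theta-x\|)$ and giving $\bot$ the remaining probability.

On $\bot$, the algorithm returns a fixed model.

### 4.2 Theoretical guarantees

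**Theorem 4.1 (Certificate).** For every $F$, $s$ and $J$, Algorithm 1 is well defined and makes at most $N(1+N_0+J)$ probes. Its output laws satisfy $P_x\approx_{\varepsilon,\delta}P_{x'}$ whenever $\|x-x'\|\le\Delta$. In particular, it is $(\varepsilon,\delta)$-certified.

The number of probes does not depend on $d$. If the proximity bound fails with probability $\rho$, as for the parameter $\Delta(\rho)$ of [6], averaging over the coupled training runs gives the budget $(\varepsilon,\delta+\rho)$.

Utility requires that fine-tuning can undo noise of the chosen size.

**Definition 4.2 (Recoverable basin).** A loss $f$ is *$S$-recoverable at level $\sigma$* if there is a deterministic routine, capped at $S$ queries, with the following property. For every $a$, when run on $f_a$ from any point of $a+E_\sigma$, it queries only inside $a+E_\sigma$ and returns a point within distance $\Delta/(100d^{3/2})$ of $a$.

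Gradient descent is such a routine for $\frac12\|z\|_H^2$ with $H\succ0$. For $H=I$, it also works for any smooth $f$ with $\langle\nabla f(z),z\rangle\ge\mu\|z\|^2$ on $E_\sigma$, where $\mu>0$. In both cases $S$ is polynomial in the condition number and logarithmic in the other parameters.

**Theorem 4.3 (The price of avoiding collapse).** Fix $\varepsilon,\Delta>0$ and $k>8$. Let $\delta\to0$ and $\sigma^2=\sigma_G^2/k$. Let $d,f,g,H$ depend on $\delta$ in any way such that $r/\ell\to\infty$. Let $T^\star$ be the least $T$ for which some $(\varepsilon,\delta)$-certified algorithm is $(\sigma,T)$-gentle at $(f,g)$. Then
$$T^\star\ge(1/\delta)^{k/8-8/k-o(1)} .$$
If $f$ is $S$-recoverable at level $\sigma$, then Algorithm 1 gives
$$T^\star\le S\cdot(1/\delta)^{k/8+o(1)} .$$

One might accept a temporary collapse and care only about the final model. This does not help when the loss carries no signal outside the basin. Consider the 2-smooth loss
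$$f^{R}(z)=\tfrac{R^2}4\Big[1-\big(1-\|z\|^2/R^2\big)_+^2\Big].$$
Let $T^{R}$ be the least $T$ for which some $(\varepsilon,\delta)$-certified algorithm has the following property. Started at the exact minimizer of any translate of $f^R$, with probability at least $2/3$ it makes at most $T$ queries, *at arbitrary points*, and outputs a model with loss below $R^2/4$.

**Corollary 4.4 (Collapse without recovery).** Fix $\varepsilon,\Delta>0$ and $k>8$. If $\delta\to0$, $d/\ell\to\infty$ and $R^2=d\sigma_G^2/k$, then
$$(1/\delta)^{k/8-8/k-o(1)}\le T^{R}\le(1/\delta)^{k/8+o(1)} .$$
If instead $\varepsilon$, $\Delta$, $R$ and $\delta\le1/6$ are fixed, then $T^R\ge e^{\Omega(d)}$.

A single query inside this basin locates the minimizer exactly. The whole cost is due to certification.

### 4.3 Proof sketch of Theorem 4.3

An $(\varepsilon,\delta)$ certificate links starting points up to distance $D\approx\Delta\ell/\varepsilon$. Place about $1/\delta$ copies of the loss at distance $D$ from a center, in orthogonal directions. The certificate forces the algorithm started at the center to give every copy some output probability, and these probabilities add up to more than one. So the algorithm must be able to detect the other copies. Their boundaries are at distance $D/\sqrt2$ from its own copy's center, and a query crosses a given boundary with probability about
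$$e^{-D^2/(4\sigma^2)}=\delta^{k/8}.$$
This gives the exponent $k/8-1$. Arranging the copies in a tree improves it to $k/8-8/k$.

Conversely, orthogonal directions are essentially the worst case: a ball of radius $D$ contains few points whose mutual distances noticeably exceed $\sqrt2D$. Verification with about $\delta^{-k/8}$ probes shows that a candidate wins the majority vote throughout radius $D/\sqrt2$. Few verified candidates can then compete, and one of them can be released privately.

## 5 Numerical Illustration

Take $\varepsilon=1$ and $\delta=10^{-5}$, for which exactly calibrated output perturbation uses noise level about $3.73\Delta$ [2]. Theorem 3.2 applies with $K=10$, $M=132159$ and $\eta=0.01$ whenever $r\ge2.4\times10^6$. With $H=I$, this includes the dimension of the MNIST network in [6].

| Level $\sigma$ | Reduction in $\sigma^2$ | Queries required |
|---|---|---|
| $\Delta$ | about 14 | more than $7\times10^3$ |
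| $0.75\Delta$ | about 25 | more than $8\times10^{11}$ |
| $0.5\Delta$ | about 56 | more than $6\times10^{34}$ |

Our bounds do not contradict the experiments of [6], whose baseline is NFT rather than output perturbation. They are in line with its ablation at $\varepsilon=50$, where the minimum accuracy stays between 34% and 42% as the number of blocks grows from 2 to 32.

## 6 Conclusion

When a certificate relies on proximity alone, the cost of reducing the collapse grows exponentially with the reduction. A cheap remedy must leave our model. It could use a proved property of the loss, access to the architecture beyond an oracle, or prior knowledge of where the solution lies.

We have not closed the additive gap of $8/k$ in the exponent. Algorithm 1 establishes tightness and is not meant to be practical for large $k$. Its utility guarantee needs an isolated minimum, and its certificate covers the output but not the running time.

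## Appendix A. Related work

**Certified unlearning.** The question and the proximity model come from [6], which builds on [14]. Other lower bounds concern worst-case running time for strongly convex losses [23], statistical risk [21], or memorization [19]. Faster certificates use convex structure [5] or the training trajectory [17]. We know of no earlier lower bound on the collapse of arbitrary loss-agnostic algorithms.

**Privacy with untrusted oracles.** The closest techniques come from the private evaluation of black-box functions of a dataset [1, 13, 16, 22]. Linder et al. [16] prove query lower bounds using a bad function that is hard to tell from a good one. Steinke and Steinke [22] trade sample efficiency against queries through group privacy. We borrow this outline. Their queries are datasets, whereas ours are points of $\mathbb R^d$. The smooth splicing of an arbitrary loss, the reduction to Gaussian decoding and the resulting exponent are, to our knowledge, new.

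Dong, Su and Zhang [7] prove that Gaussian noise is optimal, with a sharp constant, in a class of high-dimensional noise-addition mechanisms. Theorem 3.1 reaches a similar conclusion for adaptive algorithms that may query the loss.

**Other tools.** We use packing arguments [3, 11], hiding in random directions as in oracle lower bounds [18], and the analysis of orthogonal signals [10]. Algorithm 1 combines propose-test-release [8], randomized smoothing [4], Rankin's bound [20] and randomly shifted rounding [12]. Smoothing and quantization were used for a different unlearning certificate in [24].

## Appendix B. Proofs

### B.1 Tools

We use three standard Gaussian facts.

**(G1)** For $\eta\in(0,1]$,
$$\Pr\big[\,\big|\|\xi\|_H^2/\operatorname{tr}H-1\big|>\eta\,\big]\le2e^{-\eta^2r/9}.$$
Indeed, by [15, Lemma 1], for $\lambda_i\ge0$ the sum $\sum\lambda_i(\xi_i^2-1)$ exceeds $2\|\lambda\|_2\sqrt t+2\|\lambda\|_\infty t$ in absolute value with probability at most $2e^{-t}$. Take the eigenvalues of $H/\operatorname{tr}H$, for which $\|\lambda\|_2^2\le\|\lambda\|_\infty=1/r$, and $t=\eta^2r/9$.

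**(G2)** If $\Pr[\theta+s\xi\in O]\ge\Phi(t)$, then $\Pr[y+s\xi\in O]\ge\Phi(t-\|y-\theta\|/s)$. This is the Neyman–Pearson lemma for Gaussians, as used in [4].

**(G3)** For $t\ge0$, we have $e^{-(t+2)^2/2}\le\Phi(-t)\le e^{-t^2/2}$.

We also need group privacy for Definition 2.1.

**Lemma B.1.** Fix a retained loss $\tilde f$, a point $c$ and an integer $K\ge1$. There is a law $Q$, equal to $\mathcal U(c;\tilde f,0)$ when $K$ is even, with the following property. Let $P=\mathcal U(x;\tilde f,g)$, where $g$ is arbitrary and $\|x-c\|\le K\Delta$. If $\mathcal U$ is $(\varepsilon,\delta)$-certified, then
$$P(O)\le e^{K\varepsilon}Q(O)+\delta\,\frac{e^{K\varepsilon}-1}{e^\varepsilon-1}.\tag{2}$$
If $\mathcal U$ is $\sigma_R$-Rényi-certified, then
$$\sqrt{\log(1/Q(O))}\le\sqrt{\log(1/P(O))}+\frac{K\Delta}{\sqrt2\,\sigma_R}.\tag{3}$$

*Proof.* Put $x_j=x+\frac jK(c-x)$ and $\mu_0=P$. For $1\le j\le K$, let $\mu_j=Q_{x_j}$ if $j$ is odd and $\mu_j=\mathcal U(x_j;\tilde f,0)$ if $j$ is even. The certificate applies to each consecutive pair, and $Q=\mu_K$ does not depend on $x$ or $g$. Iterating the certificate gives (2).

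For (3), put $\gamma=\Delta^2/(2\sigma_R^2)$ and $t_j=\log(1/\mu_j(O))$. Hölder's inequality gives $\mu_j(O)\le(e^{q\gamma}\mu_{j+1}(O))^{(q-1)/q}$. Hence
$$t_{j+1}\le\inf_{q>1}\Big(q\gamma+\frac q{q-1}t_j\Big)=\big(\sqrt\gamma+\sqrt{t_j}\big)^2 .$$
Iterate this inequality. ∎

### B.2 Proof of Lemma 3.4

**Step 1: a random embedding.** Let $\Gamma$ be a $d\times m$ matrix with independent standard Gaussian entries, and put $B=(H/\operatorname{tr}H)^{1/2}\Gamma$. Independently, let $c\sim\mathcal N(0,vI_d)$. Set $\iota(p)=c+Bp$.

As $v\to\infty$, the total variation distance between $(\theta_i,B)=(c+Bp_i,B)$ and the independent pair $(c,B)$ tends to zero. Fix $v$ so that it is at most $1/20$ for every $i$.

Let $\mathcal G$ be the event that $B$ changes every squared distance in $\mathcal P$ by a factor in $[1-\eta,1+\eta]$. By (G1) and a union bound, $\Pr[\mathcal G^c]\le n^2e^{-\eta^2r/9}\le1/16$.

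**Step 2: splicing.** Work on $\mathcal G$. Let $V_i$ be the open Voronoi cell of $\theta_i$ among $\theta_1,\dots,\theta_M$. Define the smaller convex cell
$$Z_i=\big\{y:\ \langle y-\theta_i,\theta_j-\theta_i\rangle\le\tfrac{1-\eta}2\|\theta_j-\theta_i\|^2\ \text{ for all } j\ne i\big\}.$$
Put $w=\frac\eta2\min_{i\ne j}\|\theta_i-\theta_j\|$ and
$$\chi_i(y)=\big(1-\operatorname{dist}(y,Z_i)^2/w^2\big)_+^2 .$$
The function $\chi_i$ is $C^1$ because $Z_i$ is convex. It equals $1$ on $Z_i$ and vanishes outside $V_i$. Define
$$\tilde f=f_{\theta_1}+\sum_{i=1}^M\chi_i\cdot\psi(f_{\theta_i}-f_{\theta_1}),\tag{4}$$
where $\psi$ is the identity except in the proof of (a). Then $\tilde f=f_{\theta_i}$ on $Z_i$.

**Step 3: the other copies go unseen.** Fix $i$ and consider the run $\mathcal U(\theta_i;f_{\theta_i},g_{\theta_i})$ on the unspliced loss. Record the offsets from $\theta_i$ of its first $T$ queries and of its output. Replace an offset by $0$ if it does not exist or lies outside $E_\sigma$. These $T+1$ offsets are functions of $\theta_i$ and the coins of $\mathcal U$. By Step 1, we may treat them as independent of $B$ at a cost of $1/20$ in probability.

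For a fixed $z\in E_\sigma$, the vector $B^\top z$ is a centered isotropic Gaussian with coordinate variance $\|z\|_H^2/\operatorname{tr}H\le\sigma^2$. If $\mathcal G$ holds and $\theta_i+z$ is not interior to $Z_i$, then for some $j\ne i$,
$$\langle B^\top z,p_j-p_i\rangle\ge\tfrac{(1-\eta)^2}2\|p_j-p_i\|^2 .$$
This has probability at most $\operatorname{err}(\sigma')$. A union bound over the offsets costs another $1/20$.

Therefore, with probability at least
$$\tfrac23-\tfrac1{16}-\tfrac1{20}-\tfrac1{20}>\tfrac12,$$
the event $\mathcal G$ holds and all queries and the output are interior to $Z_i$. In that case the run on $\tilde f$ with the same coins receives the same answers, by induction on the queries, and its output lies in $V_i$. Averaging over $i$ and fixing a suitable realization of $(B,c)$ in $\mathcal G$ proves (1).

**Proof of (a).** Let $\varrho$ be the common distance between codewords. Put $\bar\varrho=\sqrt{1+\eta}\,\varrho$ and $\Lambda=2L\bar\varrho^2$. Take $\psi$ odd, with $\psi'=1$ on $[0,\Lambda]$, $\psi'=0$ on $[2\Lambda,\infty)$, and $\psi'$ linear in between.

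On $\mathcal G$, at the point $\theta_i+z$,
$$|f_{\theta_i}-f_{\theta_1}|\le|\langle\nabla f(z),B(p_i-p_1)\rangle|+\tfrac12L\bar\varrho^2 .$$
For fixed $z\in E_\sigma$, regularity shows that the inner product is a centered Gaussian with standard deviation at most $L\sigma\varrho$. Its absolute value exceeds $L\varrho^2$ with probability at most
$$2\Phi(-\varrho/\sigma)\le2\Phi\big(-\varrho/(2\sigma')\big)\le2\operatorname{err}(\sigma').$$
Otherwise $\psi$ acts as the identity near $\theta_i+z$. Step 3 thus loses a further $2/20$ in probability, and (1) still holds.

It remains to bound the smoothness. The difference $f_{\theta_i}-f_{\theta_1}$ is $L\bar\varrho$-Lipschitz and $2L$-smooth. So $u_i=\psi(f_{\theta_i}-f_{\theta_1})$ satisfies
$$|u_i|\le3L\bar\varrho^2,\qquad\|\nabla u_i\|\le L\bar\varrho,\qquad\operatorname{Lip}(\nabla u_i)\le2L+L^2\bar\varrho^2/\Lambda=2.5L .$$
The squared distance to a convex set has a 2-Lipschitz gradient, whose norm is twice the distance. This gives $\|\nabla\chi_i\|\le2/w$ and $\operatorname{Lip}(\nabla\chi_i)\le12/w^2$. By the product rule,
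$$\operatorname{Lip}\big(\nabla(\chi_iu_i)\big)\le L\big(2.5+4\bar\varrho/w+36\bar\varrho^2/w^2\big).$$
The sum in (4) obeys the same bound. Indeed, the $i$-th gradient vanishes outside the open set $V_i$, and a segment joining two different cells contains a point outside all cells. Finally, $\bar\varrho/w\le\sqrt6/\eta$ for $\eta\le1/5$. Adding $L$ for $f_{\theta_1}$ gives at most $220L/\eta^2$.

**Proof of (b).** Each value $\tilde f(y)$ lies between $f_{\theta_1}(y)$ and $f_{\theta_i}(y)$ for some $i$. Hence $\tilde f(y)>f(0)$ unless $y$ is one of the $\theta_i$. Also $\tilde f(\theta_i)=f(0)$. This equality holds for the $\psi$ of part (a) too, since $|f(0)-f(\theta_i-\theta_1)|\le L\bar\varrho^2/2$.

**Proof of (c).** If $z\notin E_\sigma$, then $\theta_i+z$ is farther than $R$ from every $\theta_j$. Near this point all the translates, and hence $\tilde f$, equal the same constant. Such queries receive identical answers in the two runs of Step 3. ∎

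### B.3 Proofs of Theorems 3.1 and 3.2 and Proposition 3.3

Given integers $K$ and $M$, use the orthogonal code
$$p_i=ue_i\in\mathbb R^M,\qquad u=K\Delta/\sqrt{1+\eta},\qquad\mathcal P=\{0,p_1,\dots,p_M\}.$$
It satisfies
$$\operatorname{err}(\sigma')=\Pr\Big[\max_{j\ne1}\xi_j-\xi_1\ge\frac u{\sigma'}\Big],\qquad\frac u{\sigma'}\ge(1-\eta)^{5/2}\,\frac{K\Delta}\sigma .\tag{5}$$
Whenever Lemma 3.4 applies, every $\theta_i$ is within $K\Delta$ of $\iota(0)$. Lemma B.1 then compares all the laws $P_i=\mathcal U(\theta_i;\tilde f,g_{\theta_i})$ with a single law $Q$.

**Proof of Theorem 3.2.** By (5), (G3) and a union bound,
$$\operatorname{err}(\sigma')\le M\exp\big(-(1-5\eta)K^2\Delta^2/(4\sigma^2)\big).$$
If the claimed inequality fails, Lemma 3.4 applies. Since the $V_i$ are disjoint, (1) and (2) give
$$\frac13\le\frac{e^{K\varepsilon}}M\sum_iQ(V_i)+\frac16<\frac13,$$
a contradiction. ∎

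**Proof of Theorem 3.1.** Put $\eta=\alpha/10$ and $y=K\Delta/(\sqrt2\sigma_R)$. For $C_0$ large, we can choose $K$ so that
$$12/\alpha\le\alpha\sqrt r/120\le y\le\alpha\sqrt r/60 .$$
Let $M=\lfloor e^{(y+3)^2}\rfloor$. Then $\log(4M+4)\le2y^2$, so the rank condition of Lemma 3.4 holds. Also $\log M\le y^2(1+\alpha/4)^2$.

With $\sigma=(1-\alpha)\sigma_R$, (5) gives
$$\frac u{\sigma'}\ge\sqrt2\,y\,\frac{1-\alpha/4}{1-\alpha}\ge\sqrt2\,y\,(1+3\alpha/4).$$
A decoding error therefore requires either $\xi_1\le-\sqrt2y\alpha/4$ or $\xi_j\ge\sqrt2y(1+\alpha/2)$ for some $j$. Hence
$$\operatorname{err}(\sigma')\le e^{-\alpha^2y^2/16}+Me^{-y^2(1+\alpha/2)^2}\le2e^{-\alpha^2y^2/16}.$$

Suppose that $T+1\le\frac1{40}e^{\alpha^2y^2/16}$. Then (1) holds, so at least $M/5$ indices have $P_i(V_i)\ge1/6$. For these indices, (3) gives $Q(V_i)\ge\exp(-(y+\sqrt{\log6})^2)$. Disjointness forces $M\le5\exp((y+\sqrt{\log6})^2)$, which contradicts the choice of $M$.

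Thus $T+1>\frac1{40}\exp(\alpha^4r/230400)$. For $C_0$ large this gives the claim. ∎

**Proof of Proposition 3.3.** The proofs above invoke the certificate only for $\tilde f$, and the orthogonal code is equidistant. Part 1 follows from Lemma 3.4(a).

For part 2, take $K=1$ and $u=\Delta/\sqrt{2(1+\eta)}$, so that $\|\theta_i-\theta_j\|\le\Delta$ for all $i,j$. By Lemma 3.4(b), $\theta_i$ is the unique minimizer of any positive combination of $\tilde f$ and $g_{\theta_i}$, and all minimizers of $\tilde f$ are within $\Delta$ of it. The weaker certificate therefore gives one law $Q$ with $P_i\approx_{\varepsilon,\delta}Q$ for all $i$. Conclude as in Theorem 3.2. ∎

### B.4 Proof of Theorem 4.1

**Separated sets.** Call a set *separated* if its pairwise distances exceed $2sh=D\sqrt{2(1+1/J)}$. For any $J+1$ points within $D$ of $x$,
$$\sum_{i<j}\|\theta_i-\theta_j\|^2\le(J+1)\sum_i\|\theta_i-x\|^2\le(J+1)^2D^2 ,$$
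so two of them are within $2sh$ of each other. Hence a separated set has at most $J$ points within $D$ of $x$. If one of them is within $0.4D$ of $x$, it is the only one, because $1.4<\sqrt2$.

The bound $W(t)\le Je^{-\varepsilon(t/\Delta-2)}$ and the choice of $D$ give
$$J\,W(D-\Delta)\le\delta/4,\qquad J\,W(0.4D-\Delta)\le1/2 .\tag{6}$$
After pruning, $\mathcal L$ is separated, so the probabilities in step 4 sum to at most one. There are at most $N$ pruning rounds and at most $J$ survivors, which gives the probe count.

**Stable models.** Call $\theta\in\Theta$ *stable* if a probe at $\theta$ returns $\theta$ with probability at least $1-\beta=\Phi(h+1)$. By (G2), a probe at $y$ returns a stable $\theta$ with probability

- at least $\Phi(1)>0.84$, if $\|y-\theta\|\le sh$;
- at least $\beta$, if $\|y-\theta\|\le D$, since $D/s\le\sqrt2h$.

The first bound, applied at midpoints, shows that the stable models form a separated set.

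**Reduction to an ideal mechanism.** Draw the verification noise for every $\theta\in\Theta$ in advance. Let $\mathcal V$ be the set of stable models that would pass step 3. Its law does not depend on $x$. The final list equals $\{\theta\in\mathcal V:\|\theta-x\|\le D\}$ unless one of three events occurs.

1. A stable model within $D$ of $x$ is not proposed. This has probability at most $Je^{-\beta N}\le\zeta/3$.
2. A stable model is pruned. This requires that at most half of the probes in its round return it. By Hoeffding's inequality and a union bound over rounds, the probability is at most $Ne^{-2(0.34)^2N_0}\le\zeta/3$.
3. An unstable survivor passes verification. The survivors are independent of the verification noise, so the probability is at most $J(1-\beta)^N\le\zeta/3$.

Thus $P_x$ is within total variation $\zeta$ of the *ideal* mechanism, which applies step 4 to $\{\theta\in\mathcal V:\|\theta-x\|\le D\}$.

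**Privacy of the ideal mechanism.** Fix $\mathcal V$, let $I_x$ be the ideal output law, and let $\|x-x'\|\le\Delta$. Both $\log W$ and $\log(1-W)$ are $(\varepsilon/\Delta)$-Lipschitz. A model within $D$ of $x$ but not of $x'$ is farther than $D-\Delta$ from $x$. So (6) gives
$$I_x(O)\le e^\varepsilon I_{x'}(O)+\delta/4\qquad\text{for all }O\subseteq\mathcal V,\tag{7}$$
and the same holds with $x$ and $x'$ exchanged.

It remains to treat $\bot$. Suppose first that some $\theta\in\mathcal V$ is within $0.4D$ of both $x$ and $x'$. It is then the only candidate for either point, and
$$I_x(\bot)=1-W(\|\theta-x\|)\le e^\varepsilon I_{x'}(\bot).$$
Otherwise every point of $\mathcal V$ is farther than $0.4D-\Delta$ from both. Then $\pi=I_{x'}(\mathcal V)\le1/2$ by (6), and $I_x(\mathcal V)\ge e^{-\varepsilon}\pi-\delta/4$ by (7). Therefore
$$I_x(\bot)\le(1-\pi)+(1-e^{-\varepsilon})\pi+\tfrac\delta4\le(2-e^{-\varepsilon})(1-\pi)+\tfrac\delta4\le e^\varepsilon I_{x'}(\bot)+\tfrac\delta4 .$$

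Hence $I_x\approx_{\varepsilon,\delta/2}I_{x'}$, and this persists after averaging over $\mathcal V$. Returning to the real algorithm adds $(1+e^\varepsilon)\zeta=\delta/2$. Replacing $\bot$ by a fixed model is post-processing. Definition 2.1 holds with $Q_c=P_c$. ∎

### B.5 Proof of Theorem 4.3

**Lower bound.** Fix $0<\tau<k/8-8/k$. Suppose that, along a sequence $\delta\to0$, there are certified $(\sigma,T)$-gentle algorithms with $T+1\le\delta^{-\tau}$. Choose the following constants, all independent of $\delta$.

- Choose $\eta\in(0,1/5)$ so that $\kappa=(1-5\eta)k/8$ satisfies $\tau<\kappa-1/\kappa$.
- Choose $t\in(1/\kappa,\ \kappa-\tau)$.
- Choose $\tau'>\tau$ close to $\tau$ and $t_1<1$ close to $1$, so that $b_1=\kappa t_1^2-\tau'$ is positive and $t_1-b_1+t<1$.
- For $j\ge2$, put $t_j=t$ and $b_j=\kappa t^2$, so that $b_j>t_j$.

Let $G_j=\sum_{i\le j}(t_i-b_i)$, with $G_0=0$. These choices ensure that
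$$G_{j-1}+t_j<1\qquad\text{for all }j\ge1,\tag{8}$$
and that $G_\nu<0$ for some fixed $\nu$.

Build a rooted tree of height $\nu$ in which each node of height $j$ has $M_j=\lfloor\delta^{-b_j}\rfloor$ children. Embed it in Euclidean space with mutually orthogonal edges. An edge between heights $j$ and $j-1$ has length $t_j\Delta\ell/(\varepsilon\sqrt{1+\eta})$. Let $\mathcal P$ be the set of nodes, and let the leaves be the codewords.

Two leaves whose lowest common ancestor has height $j$ are at squared distance
$$\frac{2\Delta^2\ell^2}{\varepsilon^2(1+\eta)}\sum_{i\le j}t_i^2 .$$
Since $\sigma^2=2\Delta^2\ell/(k\varepsilon^2)$, (G3) bounds their pairwise error probability at noise level $\sigma'$ by $\delta^{\kappa\sum_{i\le j}t_i^2}$. Each leaf has at most $\delta^{-\sum_{i\le j}b_i}$ such partners. Summing over $j$ gives $\operatorname{err}(\sigma')\le\nu\delta^{\tau'}$. Also $\log|\mathcal P|=O(\ell)=o(r)$. So Lemma 3.4 applies for small $\delta$.

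For each node $p$, run $\mathcal U$ on $\tilde f$ from $\iota(p)$. Use the forget loss $g_{\iota(p)}$ at leaves and $0$ elsewhere. Let $m_j$ be the probability that the output lies in a cell $V_i$ of a leaf at or below $p$, averaged over the nodes $p$ of height $j$. By (1), $m_0\ge1/3$.

Apply (2) along each edge, with $K$ the least even integer that is at least $t_j\ell/\varepsilon$. Different children own disjoint cells, so summing over children and averaging gives
$$m_j\ge M_j\Big(e^{-2\varepsilon}\delta^{t_j}m_{j-1}-\frac\delta{e^\varepsilon-1}\Big).$$
By induction and (8), the subtracted term is negligible and $m_j\ge\delta^{G_j+o(1)}$. Since $G_\nu<0$, we get $m_\nu>1$ for small $\delta$, a contradiction.

**Upper bound.** Fix $\alpha\in(0,1)$. Run Algorithm 1 with $s=(1-\alpha)\sigma$ and $J=\lceil\ell\rceil$. Let $F$ apply the recovery routine and round to the nearest point of a cubic grid of side $\Delta/\sqrt d$. Shift the grid once, uniformly at random. Theorem 4.1 holds for every shift, and hence for the mixture.

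Here $D=(1+o(1))\Delta\ell/\varepsilon$, so
$$\frac{h^2}2=(1+o(1))\,\frac{k\ell}{8(1-\alpha)^2}.$$
By (G3), $\log(1/\beta)\le(h+3)^2/2$. The number of queries is therefore at most $S\cdot(1/\delta)^{k/(8(1-\alpha)^2)+o(1)}$.

Now run the algorithm on $f_a$ from any $x$ with $\|x-a\|\le\Delta$. In each coordinate, a rounding boundary meets the ball of radius $\Delta/(100d^{3/2})$ around $a$ with probability at most $1/(50d)$. So with probability at least $49/50$, the whole ball rounds to one grid point $\theta$, and $\|\theta-a\|\le\Delta/2$.

For $y\in\{x,\theta\}$ and small $\delta$, (G1) gives
$$\|y+s\xi-a\|_H\le\big(\Delta/\sqrt r+s\sqrt{1+\alpha}\big)\sqrt{\operatorname{tr}H}\le\sigma\sqrt{\operatorname{tr}H}$$
except with probability $2e^{-\alpha^2r/9}$. Since $\log N=O(\ell)=o(r)$, this holds for all proposal and verification probes with probability $1-o(1)$.

On these events every query lies in $a+E_\sigma$, every probe returns $\theta$, and no pruning occurs. The model $\theta\in a+E_\sigma$ is then released with probability at least $W(2\Delta)=J/(J+1)$. The algorithm is thus gentle at level $\sigma$ for small $\delta$. As $\alpha$ was arbitrary, the bound follows. ∎

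### B.6 Proof of Corollary 4.4

Take $H=I$. An output with loss below $R^2/4$ is within distance $R$ of the minimizer.

For the lower bound, fix $k'\in(8,k)$ and put $\sigma^2=\sigma_G^2/k'$. The tree in Appendix B.5 has diameter $O(\ell)$, whereas $\sigma\sqrt d-R$ has order $\sqrt{d\ell}$. Since $d/\ell\to\infty$, Lemma 3.4(c) applies, and that proof goes through with unrestricted queries. Let $k'\uparrow k$.

For the upper bound, note that $\nabla f^R(z)=(1-\|z\|^2/R^2)\,z$ when $\|z\|<R$, and that the value $f^R(z)$ determines the scalar factor. One query therefore determines $z$. So $f^R$ is 1-recoverable at level $\sigma_G/\sqrt{k'}$ for every $k'>k$. Apply Theorem 4.3 and let $k'\downarrow k$.

For the last claim, repeat the proof of Theorem 3.2 using Lemma 3.4(c), with $K=1$, $\eta=1/10$ and $\sigma\sqrt d=R+3\Delta$. For all large $d$ it gives
$$T^R+1>\frac1{20(\lfloor6e^\varepsilon\rfloor+1)}\exp\Big(\frac{d\,\Delta^2}{8(R+3\Delta)^2}\Big).\qquad∎$$
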